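# A NOTE ON INFERABLE RESTRICTIONS OF EVEN LINEAR GRAMMARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal-fixed grammars restrict the even linear productions that share a pair of terminals. For every alphabet with at least two terminals, this note determines which hereditary restrictions of this kind give a class inferable from positive samples. A restriction may compare left-hand nonterminals with each other and right-hand nonterminals with each other. It may also bound the number of terminating productions with the same right hand side. We further give upper and lower bounds for the length of the sample words needed.

**Key Words and Phrases:** formal languages, grammatical inference, even linear language, terminal-fixed language, reversible language, hereditary graph class.

## 1. Introduction

Takada [10] reduced the inference of an even linear language to the inference of its regular control set. Mäkinen [7] found three rules under which positive samples suffice. Each has the premise that $A\to aBb$ and $C\to aDb$ are productions. The conclusions are "$A=C$ and $B=D$" (terminal-fixed grammars), "$B=D$" (almost terminal-fixed grammars), and "$A=C$".

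Larger inferable classes have been found since. Koshiba, Mäkinen and Takada [6] treat the strongly LR($k$) even linear grammars, and Sempere and García [9] use local testability. One may also take the control sets from Angluin's $k$-reversible languages [2] or from Fernau's more general function distinguishable languages [3]. Each of these results concerns a particular family. We ask the general question: *which restrictions on productions with the same terminals make inference from positive samples possible?*

We regard the continuing productions with a given pair of terminals as the edges of a bipartite graph, joining left-hand to right-hand nonterminals. A restriction prescribes a hereditary class of such graphs, together with an optional bound on terminating productions. For alphabets with at least two terminals, we characterize the inferable restrictions completely (Theorem 4).

If terminating productions are left free, as in [7], then only finite classes of languages are inferable. If they are bounded, there are many infinite inferable classes. For example, we can infer the deterministic grammars in which at most $d$ productions share a right hand side. For every distinguishing function of [3], the corresponding class of even linear languages is properly contained in one of these classes. On the other hand, inference becomes impossible if the zero-reversibility condition is relaxed by allowing one exception, of either kind, per pair of terminals.

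We also show that an inferable restriction either admits sample words of polynomial length or requires words of at least exponential length. In the latter case a tower of exponentials of explicit height $k$ suffices. This height is exact if the graph class is closed under deleting edges and there are more than $k$ pairs of terminals.

## 2. Notations and preliminaries

Fix a terminal alphabet $\Sigma$ with $|\Sigma|\ge2$. A *grammar* has *continuing* productions $A\to aBb$ and *terminating* productions $A\to ab$ and $A\to a$. We disregard the empty word, whose membership can be learned separately. Grammars need not be reduced.

The *label* of a production is obtained by replacing its nonterminals by the start symbol $S$; this is the universal homomorphism $g$ of [7]. Let $X$ be the set of all labels, of which $|\Sigma|^2\ge4$ are continuing. Throughout, $\alpha,\beta,\gamma,\delta$ are distinct continuing labels and $\tau$ is a terminating label.

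All derivations of a nonempty word have the same sequence of labels, called its *control word*, and this sequence determines the word. We therefore identify words with their control words, and a language $L(G)$ with its control set $g(Sz(G))$. Lengths are those of control words, which are about half of the original lengths. We write $L^{\le\ell}$ for the set of words in $L$ of length at most $\ell$.

We also view a grammar as a nondeterministic automaton over $X$. Its states are the nonterminals and one new final state $F$, and its initial state is $S$. Each production is a transition, and the terminating ones enter $F$. For a set $Y$ of states, $Yu$ is the set of states reached from $Y$ by the word $u$. A DFA is a complete deterministic finite automaton.

All *graphs* are finite and bipartite, with a left and a right side. Isolated vertices are always discarded, also when taking subgraphs. The *graph of a label* $x$ has a left vertex for each state that an $x$-transition leaves, a right vertex for each state that an $x$-transition enters, and an edge for each $x$-transition. A state may give a vertex on both sides, so a loop is an ordinary edge.

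A *condition* is a pair $(\mathcal G,t)$. Here $\mathcal G$ is a nonempty class of graphs which is *hereditary*, i.e. closed under side-preserving isomorphisms and induced subgraphs, and $t\in\{1,2,\dots,\infty\}$. A grammar *satisfies* the condition if

- the graph of every continuing label is in $\mathcal G$, and
- at most $t$ productions have any given terminating label.

The languages of these grammars form the class $\mathcal L(\mathcal G,t)$. We call $\mathcal G$ *monotone* if it is closed under all subgraphs.

A hereditary class is defined by any set of rules of the following form. For all left-hand nonterminals $A_1,A_2,\dots$ and right-hand nonterminals $B_1,B_2,\dots$ of continuing $(a,b)$-productions, a given Boolean combination holds of the statements $A_i=A_j$, $B_i=B_j$ and "$A_i\to aB_jb$ is a production". Terminal-fixed grammars correspond to graphs with at most one edge, and almost terminal-fixed grammars to graphs with at most one right vertex; in both cases $t=\infty$. Zero-reversible control sets correspond to matchings and $t=1$.

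We need the following graphs.

- The *matching* $M_r$ consists of $r$ disjoint edges.
- The *half graph* $H_r$ has left vertices $p_1,\dots,p_r$ and right vertices $q_1,\dots,q_r$, with $p_i$ adjacent to $q_j$ if and only if $j\le i$.
- The *out-star* $O_r$ has one left vertex and $r$ edges. The *in-star* $I_r$ has one right vertex and $r$ edges.
- The two *forks* are $V=O_2$ and $\Lambda=I_2$.

Disjoint union is denoted by $+$, and $rW$ is the disjoint union of $r$ copies of $W$. We say that $\mathcal G$ is *narrow* if it omits some matching and some half graph. A fork $W$ is *persistent* if $W+M_r\in\mathcal G$ for all $r$, and *repeatable* if $rW\in\mathcal G$ for all $r$. A repeatable fork is persistent.

*Inferable* means identifiable in the limit from positive samples [4]. The conjectured grammars need not satisfy the condition. To measure samples we use a variant of characteristic sets [5]. An algorithm mapping finite samples to grammars has *sample length* $\sigma$ for a condition if the following holds. Whenever $G$ satisfies the condition and has at most $n$ nonterminals, all finite sets $T$ with
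$$L(G)^{\le\sigma(n)}\subseteq T\subseteq L(G)$$
are mapped to one and the same grammar for $L(G)$. Such an algorithm identifies the class in the limit. We write $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

Our negative results use two standard arguments (cf. [1,4]).

**Lemma 1.** (a) A class containing languages $L_1\subsetneq L_2\subsetneq\cdots$ and their union is not inferable.

(b) Let $L'\subsetneq L$ be in $\mathcal L(\mathcal G,t)$, and let $L$ have a grammar with at most $n$ nonterminals satisfying the condition. Then, for every sample length $\sigma$, some word of $L\setminus L'$ has length at most $\sigma(n)$.

*Proof.* (a) Suppose that an algorithm identifies every $L_i$. At stage $i$, present $L_i^{\le i}$ and continue with an enumeration of $L_i$ until the algorithm conjectures $L_i$. This gives a presentation of the union on which the algorithm does not converge.

(b) Let $L'$ have a grammar with $n'$ nonterminals satisfying the condition. If the claim fails, the sample $L^{\le\sigma(n)}\cup (L')^{\le\sigma(n')}$ is contained in $L'$. It must then be mapped to a grammar for both $L$ and $L'$. ∎

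## 3. Finite and non-inferable classes

The rules of [7] define narrow classes. A narrow class may contain large dense graphs, such as the bipartite complements of all matchings. Nevertheless it yields only finitely many languages.

**Theorem 1.** If $\mathcal G$ is narrow, then $\mathcal L(\mathcal G,t)$ is finite. It is inferable with constant sample length.

*Proof.* Choose $r$ with $M_r,H_r\notin\mathcal G$. A *staircase* of length $\ell$ consists of edges $p_1q_1,\dots,p_\ell q_\ell$, with the $p_i$ on the left, such that $p_i$ is not adjacent to $q_j$ for $i<j$. Colour each pair $i<j$ according to whether $p_j$ is adjacent to $q_i$. A monochromatic set of $r$ indices induces $M_r$ or $H_r$. By Ramsey's theorem, the lengths of staircases in members of $\mathcal G$ are therefore bounded by a constant $c$.

Consider a grammar satisfying the condition and a continuing label $x$. Every chain
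$$Y_0x\subsetneq Y_1x\subsetneq\dots\subsetneq Y_\ell x \tag{1}$$
has $\ell\le c$. Indeed, we get a staircase by choosing $q_i\in Y_ix\setminus Y_{i-1}x$ and a state $p_i\in Y_i$ with an $x$-transition to $q_i$. It follows that every set $P$ of states has a subset $P_0$ with $|P_0|\le c$ and $P_0x=Px$: add states one by one, each time enlarging the image.

Fix continuing labels $x$ and $y$. The *rank* of a set $Z$ of states is the largest $\ell$ for which a chain (1) ends in $Zx$. We claim that if $Z$ has rank $\ell$, then there are at most $(c+1)^\ell$ sets $Yxy$ with $Y\subseteq Z$.

If $\ell=0$, then $Zx=\emptyset$ and the claim is clear. Otherwise choose $P_0\subseteq Zx$ with $|P_0|\le c$ and $P_0y=Zxy$. For $p\in P_0$, let $Z_p$ consist of the states of $Z$ with no $x$-transition to $p$. Since $Z_px\subsetneq Zx$, the rank of $Z_p$ is less than $\ell$. Now let $Y\subseteq Z$. Either $P_0\subseteq Yx$, in which case $Yxy=Zxy$, or $Y\subseteq Z_p$ for some $p\in P_0$. By induction there are at most $1+c(c+1)^{\ell-1}\le(c+1)^\ell$ sets, as claimed.

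A word containing a terminating label leads to a subset of $\{F\}$. Hence the subset construction reaches at most $3+|X|+|X|^2(c+1)^c$ sets. This bound does not depend on the grammar, so the class is finite.

Finally, choose $\ell$ so that the sets $L^{\le\ell}$ are distinct for distinct languages $L$ in the class. The algorithm looks up $T^{\le\ell}$ in a finite table. ∎

We next consider an example which is very close to being zero-reversible. For $n\ge1$, let $G_n$ have the following transitions, where $1\le i\le n$ and $0\le j\le n$.

| label | transitions | graph |
|---|---|---|
| $\delta$ | $S\to P_0,\ \ S\to P'_0$ | $V$ |
| $\alpha$ | $P_0\to P_0,\ \ P_{i-1}\to P_i,\ \ P'_{i-1}\to P'_i$ | $V+M_{2n-1}$ |
| $\beta$ | $Q_i\to Q_{i-1},\ \ Q'_i\to Q'_{i-1},\ \ Q'_0\to Q'_0$ | $\Lambda+M_{2n-1}$ |
| $\gamma$ | $P_j\to Q_j,\ \ P'_j\to Q'_j,\ \ Q_0\to Z,\ \ Q'_0\to Z$ | $\Lambda+M_{2n+2}$ |
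| $\tau$ | $Z\to F$ | $M_1$ |

The unprimed part accepts the words $\delta\alpha^i\gamma\beta^j\gamma\tau$ with $j\le\min(i,n)$, and the primed part accepts those with $i\le\min(j,n)$. Thus
$$L(G_n)=\{\delta\alpha^i\gamma\beta^j\gamma\tau\mid \min(i,j)\le n\}.$$
These languages form a strictly increasing chain. Their union $\delta\alpha^*\gamma\beta^*\gamma\tau$ has a grammar with one terminating production in which all graphs are matchings. So one fork per label already prevents inference. The next theorem adds the remaining obstacles.

**Theorem 2.** Suppose that $\mathcal G$ is not narrow. If $t=\infty$, or the degrees in $\mathcal G$ are unbounded, or both forks are persistent, then $\mathcal L(\mathcal G,t)$ is not inferable.

*Proof.* In each case we apply Lemma 1(a).

Suppose first that $\mathcal G$ contains all half graphs. Take states $0,\dots,n$ with initial state $n$, an $\alpha$-transition from $i$ to $j$ whenever $j<i$, and a $\tau$-transition from $0$ to $F$. The graph of $\alpha$ is $H_n$, and the language is $\{\alpha^i\tau\mid1\le i\le n\}$. The union $\alpha^+\tau$ has a grammar with one terminating production in which $\alpha$ has the graph $V$. This is an induced subgraph of $H_2$.

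We may now assume that $\mathcal G$ contains all matchings. If the degrees are unbounded, then $\mathcal G$ contains all in-stars or all out-stars, because a vertex and its neighbours induce a star. Take an $\alpha$-path with $n+1$ states.

- If $t=\infty$, start at the first state and give every state a $\tau$-transition to $F$. This yields $\{\alpha^i\tau\mid i\le n\}$.
- If $\mathcal G$ contains all in-stars, start at the first state and join every state by $\beta$ to a new state, which has a $\tau$-transition to $F$. This yields $\{\alpha^i\beta\tau\mid i\le n\}$.
- If $\mathcal G$ contains all out-stars, join a new initial state by $\beta$ to every state of the path, and give the last state a $\tau$-transition to $F$. This yields $\{\beta\alpha^i\tau\mid i\le n\}$.

The unions $\alpha^*\tau$, $\alpha^*\beta\tau$ and $\beta\alpha^*\tau$ need only matchings and one terminating production. Finally, if both forks are persistent, we use the grammars $G_n$. ∎

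## 4. Inferable classes

We now show that there are no further obstacles. In this section we consider arbitrary finite automata without empty transitions. A label is *branching* in an automaton if some state has two outgoing transitions with that label.

Our aim is to show that if a suitable automaton accepts all short words of a regular language, then it accepts the whole language. The length bound must not depend on the size of that automaton. The first lemma is in the spirit of Neumann's lemma on covering a group by finitely many cosets [8], but it does not assume invertible transitions.

Let $D$ be a DFA with $m$ states, and let $B$ be an automaton over the same alphabet with any number of final states. For a state $q$ of $D$ and a set $Y$ of states of $B$, a *witness* for $(q,Y)$ is a word accepted from $q$ but from no state of $Y$. Let $h(q,Y)$ be the least length of a witness, or $\infty$ if there is none. Given a nondecreasing function $\varphi$, put
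$$R_0=m,\qquad R_j=R_{j-1}\bigl(1+\varphi(R_{j-1})\bigr). \tag{2}$$

**Lemma 2.** Suppose that $B$ has no branching label and that every word $z$ is accepted from at most $\varphi(|z|)$ states of $B$. If $|Y|\le j$ and $h(q,Y)$ is finite, then $h(q,Y)<R_j$.

*Proof.* Fix a shortest witness $z(q,Y)$ for every pair which has one. Let $\mathcal Y_0$ consist of the $m$ pairs $(q,\emptyset)$. Obtain $\mathcal Y_j$ from $\mathcal Y_{j-1}$ by adding all pairs $(q,Y\cup\{p\})$ such that $(q,Y)\in\mathcal Y_{j-1}$ has a witness and $z(q,Y)$ is accepted from $p$. The sets occurring in $\mathcal Y_j$ have at most $j$ elements.

We first show that if $|Y|\le j$, then $h$ takes the value $h(q,Y)$ on $\mathcal Y_j$. Start with $Y'=\emptyset$. For $Y'\subseteq Y$ we always have $h(q,Y')\le h(q,Y)$. If the inequality is strict, then $z(q,Y')$ is too short to be a witness for $(q,Y)$. It is therefore accepted from some $p\in Y\setminus Y'$, and we add $p$ to $Y'$. After at most $j$ steps we reach a pair $(q,Y')\in\mathcal Y_j$ with $h(q,Y')=h(q,Y)$.

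Next let $|Y|\le j$ and $h(q,Y)=\ell<\infty$. For each factorization $z(q,Y)=uv$, the word $v$ is a shortest witness for $(qu,Yu)$. Moreover $|Yu|\le j$, since no label is branching. Hence $h$ takes all the values $0,1,\dots,\ell$ on $\mathcal Y_j$, and so $\ell<|\mathcal Y_j|$.

It remains to show that $|\mathcal Y_j|\le R_j$. This holds for $j=0$. If it holds for $j-1$, then by the previous paragraph the chosen witnesses of the pairs in $\mathcal Y_{j-1}$ are shorter than $R_{j-1}$. Each such pair thus contributes at most $\varphi(R_{j-1})$ new pairs, and (2) gives the bound for $j$. ∎

We next allow some branching. Let $k\ge1$, and let $f$ be a computable nondecreasing function with positive integer values. An automaton over $X$ with one initial and one final state is *$(k,f)$-tame* if

- the transitions of each branching label enter at most $k$ states, and
- for each state $p$ and word $z$, at most $f(|z|)$ states have a $z$-path to $p$.

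In such an automaton every word leads from the initial state to at most $k$ states, since a non-branching label cannot enlarge a set of states. Define $R_k$ by (2) with $\varphi(\ell)=kf(1)f(\ell)$, and put
$$N(m)=(2^k|X|m+1)R_k .$$

**Lemma 3.** Let $B$ be $(k,f)$-tame and let $D$ be a DFA with $m$ states. If $L(D)^{\le N(m)}\subseteq L(B)$, then $L(D)\subseteq L(B)$.

*Proof.* Suppose that $w$ is a shortest word in $L(D)\setminus L(B)$. Write
$$w=u_0x_1u_1\cdots x_su_s,$$
where $x_1,\dots,x_s$ are all the occurrences of branching labels of $B$. With each prefix of $w$ associate the state of $D$ and the set of states of $B$ reached by it. No such pair occurs twice, as otherwise $w$ could be shortened. Immediately after $x_i$, the set is a subset of the at most $k$ states entered by $x_i$. Hence $s\le2^k|X|m$.

Fix $i$. Let $(q,Y)$ be the pair reached just before $u_i$, let $q'=qu_i$, and let $v$ be the part of $w$ after $u_i$. Let $P$ be the set of states of $B$ from which $v$ is accepted. If $i=s$, then $|P|=1$. If $i<s$, every state of $P$ has an outgoing $x_{i+1}$-transition, so $|P|\le kf(1)$.

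Restrict both automata to the non-branching labels of $B$, and take $\{q'\}$ and $P$ as their sets of final states. Every word $z$ is then accepted from at most $\varphi(|z|)$ states of $B$. The word $u_i$ is a witness for $(q,Y)$. Substituting any other witness for $u_i$ in $w$ again gives a word of $L(D)\setminus L(B)$, so $u_i$ is a shortest witness. Since $|Y|\le k$, Lemma 2 gives $|u_i|<R_k$.

Thus $|w|<(s+1)R_k\le N(m)$, contrary to the assumption. ∎

**Lemma 4.** Suppose that the automata of all grammars satisfying a condition are $(k,f)$-tame, or that all their reversals are. Then the class is inferable with sample length $N((n+2)^k)$.

*Proof.* The second case reduces to the first by reversing the control words. Enumerate the DFAs over $X$ in order of nondecreasing size. Given a sample $T$, find the first $D$ for which
$$L(D)^{\le N(m)}\subseteq T\subseteq L(D), \tag{3}$$
where $m$ is the number of states of $D$. The search ends, because some DFA accepts exactly $T$. Output a grammar for the words whose control words $D$ accepts.

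Let the target $L$ have a grammar with at most $n$ nonterminals satisfying the condition. The subset construction gives a DFA for $L$ with at most $\mu=(n+2)^k$ states. Let $D_0$ be the first DFA for $L$ in the enumeration, and let $L^{\le N(\mu)}\subseteq T\subseteq L$. Then $D_0$ satisfies (3).

Suppose that $D$ satisfies (3) and does not come after $D_0$. Lemma 3 gives $L(D)\subseteq L$. As $T\subseteq L(D)$, the automata $D$ and $D_0$ agree on all words of length at most $N(\mu)\ge2\mu$. Both have at most $\mu$ states, so they are equivalent. Hence $D=D_0$. ∎

It remains to derive tameness from the graph class.

**Lemma 5.** Let $\mathcal G$ have bounded degree and let $W$ be a fork.

(a) If $W$ is not persistent, the members of $\mathcal G$ containing $W$ have a bounded number of edges.

(b) If $W$ is not repeatable, the members of $\mathcal G$ have a bounded number of vertices which are centres of copies of $W$.

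*Proof.* Every copy of a fork is induced. Only boundedly many vertices and edges lie within distance 3 of any vertex, so the following choices can be made greedily.

(a) Given a copy of $W$ and sufficiently many edges, choose $r$ edges at distance at least 2 from the copy and from each other. Together with the copy they induce $W+M_r$.

(b) Given sufficiently many centres, choose $r$ of them at mutual distance at least 4. Together with two neighbours of each, they induce $rW$.

In both cases, take $r$ such that the resulting graph is not in $\mathcal G$. ∎

Call a condition *admissible* if $t$ is finite, $\mathcal G$ has bounded degree, and at least one fork is not persistent. For such a condition we define two numbers, which are finite by Lemma 5(a).

- If $V$ is not persistent, $k_V$ is the least integer $k\ge1$ such that every member of $\mathcal G$ containing $V$ has at most $k$ right vertices.
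- If $\Lambda$ is not persistent, $k_\Lambda$ is the least integer $k\ge t$ such that every member of $\mathcal G$ containing $\Lambda$ has at most $k$ left vertices.

If one fork is repeatable, the other is not persistent. In that case the *height* of the condition is $k_V$ when $\Lambda$ is repeatable, and $k_\Lambda$ when $V$ is repeatable.

**Theorem 3.** Let $(\mathcal G,t)$ be admissible. Then $\mathcal L(\mathcal G,t)$ is inferable. If neither fork is repeatable, polynomial sample length suffices. Otherwise sample length $\exp_k(p(n))$ suffices, where $k$ is the height and $p$ is a polynomial.

*Proof.* Let $d\ge\max(2,t)$ bound the degrees in $\mathcal G$.

Suppose that $V$ is not persistent. Terminating labels are never branching, so the automaton of every grammar satisfying the condition is $(k_V,f)$-tame with $f(\ell)=d^\ell$.

If in addition $\Lambda$ is not repeatable, we can do better. By Lemma 5(b) and the bounds on the degrees and on $t$, there is a constant $e$ such that, for every label $x$, the number of $x$-transitions exceeds the number of states they enter by at most $e$. A set $Y$ then has at most $|Y|+e$ predecessors under $x$. Hence we may take $f(\ell)=1+e\ell$.

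Suppose next that $\Lambda$ is not persistent. Reversing the automaton exchanges the two sides of every graph, and a terminating label becomes an out-star with at most $t$ edges. The same arguments show that the reversal is $(k_\Lambda,f)$-tame with $f(\ell)=d^\ell$. If $V$ is not repeatable, we may again take $f$ linear.

Now apply Lemma 4. For linear $f$, (2) gives $R_j=O(R_{j-1}^2)$, so $N$ is bounded by a polynomial. For $f(\ell)=d^\ell$ it gives $R_j\le2^{O(R_{j-1})}$, so $N(m)\le\exp_k(O(m))$. ∎

The algorithm depends only on a few constants, so $\mathcal G$ need not be decidable. Theorems 1, 2 and 3 together give the classification.

**Theorem 4.** Let $|\Sigma|\ge2$ and let $(\mathcal G,t)$ be a condition. The class $\mathcal L(\mathcal G,t)$ is inferable from positive samples if and only if either

(i) $\mathcal G$ omits some matching and some half graph, or

(ii) $t$ is finite, $\mathcal G$ has bounded degree, and $\mathcal G$ omits $V+M_r$ or $\Lambda+M_r$ for some $r$.

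**Corollary 1.** The class $\mathcal L(\mathcal G,\infty)$ is inferable if and only if it is finite.

Thus, as long as terminating productions are unrestricted, no condition improves on the finiteness of the classes in [7].

**Corollary 2.** Given $t$ and a finite list of forbidden induced subgraphs defining $\mathcal G$, it is decidable whether $\mathcal L(\mathcal G,t)$ is inferable.

*Proof.* Let each forbidden graph have at most $r$ vertices. Consider any of the sequences $M_i$, $H_i$, $O_i$, $I_i$, $V+M_i$ and $\Lambda+M_i$. If a graph with at most $r$ vertices is induced in some member of the sequence, it is induced in the $r$th member. Hence testing six graphs for membership in $\mathcal G$ settles (i) and (ii). ∎

## 5. The length of sample words

If $\mathcal G$ is admissible and not narrow, it contains all matchings. Lemma 1(b), applied to $\emptyset$ and $\{\alpha^n\tau\}$, then shows that sample lengths are at least linear. A repeatable fork has a much stronger effect, since a binary tree of forks merges $2^n$ states in $n$ steps. Several such trees can be made to cooperate.

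**Theorem 5.** Let $(\mathcal G,t)$ be an admissible condition with a repeatable fork, and let $k$ be its height. Every sample length $\sigma$ satisfies $\sigma(n+3)\ge2^n$ for all $n\ge1$. If $\mathcal G$ is monotone and $|\Sigma|^2>k$, then also
$$\sigma(n+3k)\ge\exp_k(n).$$

*Proof.* We give the construction for the second bound. With 1 in place of $k$ it needs neither additional assumption, and it then proves the first bound.

Put $E_{k+1}=n$ and $E_j=2^{E_{j+1}}$ for $1\le j\le k$, so that $E_1=\exp_k(n)$. Let $K=(\alpha^*\gamma)^k\alpha^n$. Write its words as
$$\alpha^{i_1}\gamma\alpha^{i_2}\gamma\cdots\alpha^{i_k}\gamma\alpha^{i_{k+1}},\qquad i_{k+1}=n,$$
and call $\alpha^{i_j}$ the $j$th block. For $1\le j\le k$, let $K_j$ consist of the words of $K$ with $i_j<E_j$ and $i_{j+1}\ge E_{j+1}$, and let $K'$ be the union of the $K_j$.

A word of $K$ belongs to $K'$ if and only if $i_j<E_j$ for some $j\le k$; to see this, consider the largest such $j$. Hence $K\setminus K'$ is nonempty, and all its words are longer than $E_1$.

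The language $K$ has an automaton with one looping state for each of the first $k$ blocks and a path for the last block. All its graphs are matchings. We obtain an automaton for $K_j$ by changing the parts for blocks $j$ and $j+1$ as follows.

- Block $j$ is read by an $\alpha$-path with $E_j$ states.
- From these states, $\gamma$ leads bijectively to the leaves of a complete binary tree of depth $E_{j+1}$. The edges of the tree are $\alpha$-transitions directed towards the root.
- If $j=k$, the root is the final state. If $j<k$, the root has an $\alpha$-transition to a new state with an $\alpha$-loop, and both of these states have a $\gamma$-transition to the beginning of block $j+2$.

Take the disjoint union of these $k$ automata, and call their initial states the *entries*. Identify their final states with distinct leaves of a complete binary tree of depth $k$, whose edges are $\gamma$-transitions directed towards its root $Z$. The words leading from the set of entries to $Z$ form the language $K'\gamma^k$. The graphs of $\alpha$ and $\gamma$ are disjoint unions of copies of $\Lambda$ and single edges, so they are induced subgraphs of $r\Lambda$ for some $r$.

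*Suppose that $\Lambda$ is repeatable.* We add states so that a single word $u$ leads from the initial state to all the entries. If $k=1$, the entry is the initial state, $u$ is empty, and we put $s=0$.

If $k\ge2$, take a member of $\mathcal G$ which contains $V$ and has $k$ right vertices. Keep the two edges of a copy of $V$ and one edge at each other right vertex. By monotonicity the resulting graph $\Gamma$ is in $\mathcal G$. It is a disjoint union of $s\le k-1$ out-stars with $k$ edges in all, and it contains $V+M_{j-1}$ for every $j\le s$.

Since $|\Sigma|^2\ge k+1$, there are distinct continuing labels $x_1,\dots,x_s$ other than $\alpha$ and $\gamma$. Take $s$ layers of new states, layer $j$ having $j$ states, and let the entries form layer $s+1$. The state of layer 1 is initial. Join layer $j$ to layer $j+1$ by the label $x_j$, using the graph $V+M_{j-1}$ for $j<s$ and the graph $\Gamma$ for $j=s$. Then $u=x_1\cdots x_s$ leads to all the entries, and no other word over these labels leads to any of them.

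Adding a $\tau$-transition from $Z$ to $F$ gives a grammar for $L'=uK'\gamma^k\tau$ which satisfies the condition. The language $L=uK\gamma^k\tau$ has a grammar which uses only matchings and one terminating production, and which has $s+2k+n+1\le n+3k$ nonterminals. Lemma 1(b) gives $\sigma(n+3k)\ge E_1$.

*Suppose that $V$ is repeatable.* We build the reversal of the required automaton, with initial state $F$ and final state $Z$. If $k\le t$, let $\tau$ lead from $F$ to all the entries, and put $u=\tau$. If $k>t$, some member of $\mathcal G$ contains $\Lambda$ and has $k$ left vertices. Build the layers as above from its mirror image, let $\tau$ lead from $F$ to layer 1, and put $u=\tau x_1\cdots x_s$.

Reversing all transitions gives a grammar with start symbol $Z$ which satisfies the condition. We conclude as before, using the reversals of $uK'\gamma^k$ and $uK\gamma^k$. ∎

Every height occurs. Let $t=1$, and let $\mathcal G$ consist of the out-stars with at most $k$ edges and all graphs with left degrees at most 1 and right degrees at most 2. This condition is admissible and has height $k$. We have $s\le1$ in the above proof, so $k$-fold exponential sample words are necessary and sufficient already for $|\Sigma|=2$.

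We can now compare our classes with the earlier ones. Let $\mathcal D_d$ be the class given by left degrees at most 1, right degrees at most $d$, and $t=d$. Its grammars are deterministic as automata, and at most $d$ of their productions share a right hand side. By Theorem 3, $\mathcal D_d$ is inferable.

In a function distinguishable language [3], two words that have the same value of the distinguishing function and a common accepted continuation have the same left-quotient. If the function takes at most $d$ values, every word therefore belongs to at most $d$ left-quotients. In the reduced minimal automaton, all predecessors of a state under one label accept a common word, so there are at most $d$ of them. Hence every such control set, and in particular every $k$-reversible one, belongs to $\mathcal D_d$ for a $d$ depending only on the function.

Conversely, the construction above with one tree shows that $\mathcal D_2$ contains $\{\alpha^i\gamma\alpha^n\gamma\tau\mid i<2^n\}$ for every $n\ge1$. In this language the word $\gamma\alpha^n\gamma\tau$ belongs to $2^n$ left-quotients. So no single distinguishing function covers $\mathcal D_2$.

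## 6. Concluding remarks

Inferability under a hereditary condition is decided by matchings, half graphs, stars, the two forks and the bound $t$. Our algorithm is an exhaustive search, and samples of polynomial word length may still contain exponentially many words. We leave open which conditions admit polynomial time and data, and what the exact tower height is for non-monotone conditions or small alphabets. The classification does not cover one-letter alphabets, rules which equate a left-hand nonterminal with a right-hand one, or rules which relate different pairs of terminals.
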